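\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Randomly Shifted Second-Order Methods\\ for Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $m$ nonconvex objectives on $\R^n$ with Lipschitz continuous Hessians. The goal is an $\eps$-approximate Pareto critical point that is no worse than the starting point, and the cost is the number of evaluations of individual objectives. The cubic regularization method of Gon\c{c}alves, Gon\c{c}alves and Melo uses $\Oh(m\eps^{-3/2})$, $\Oh(mn\eps^{-3/2})$ or $\Oh(mn^2\eps^{-3/2})$ evaluations, according to whether Hessians, gradients or only function values are available. Under the same assumptions on the objectives, we replace the factors $m$, $mn$ and $mn^2$ by
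\[
\min\{m,n\}^{3/4},\qquad \min\{m,n\}^{5/6}n^{1/3},\qquad \min\{m,n\}^{5/6}n^{4/3},
\]
up to logarithms and a term of lower order in $1/\eps$. The methods are randomized: their output is always correct, and the bounds hold in expectation. No bound on gradients or Hessians is assumed. We also prove that the number of objectives must enter through a term of order $m/\eps$, and we attain this term up to a factor $\log^{1/3}(2m)$.
\end{abstract}

\section{Introduction}

We are concerned with the problem
\begin{equation}\label{prob}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)),
\end{equation}
whose twice differentiable components satisfy, for each $j\in\J:=\{1,\dots,m\}$:
\begin{itemize}
\item[\textbf{(A1)}] $\|\nabla^2F_j(x)-\nabla^2F_j(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$, where $L>0$;
\item[\textbf{(A2)}] $F_j$ is bounded below by a number $F_j^*$.
\end{itemize}
A point is Pareto critical if a convex combination of the gradients of the $F_j$ vanishes there. Given $x_0$, we look for a point $x$ at which such a combination has norm at most $\eps$, and for which $F(x)\le F(x_0)$ componentwise. Without the second requirement one could discard all objectives but one. We write
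\[
\Delta:=\min_{j}[F_j(x_0)-F_j^*],\quad \bar\Delta:=\max_{j}[F_j(x_0)-F_j^*],\quad
T:=1+\frac{\sqrt L\,\Delta}{\eps^{3/2}},\quad \bar T:=1+\frac{\sqrt L\,\bar\Delta}{\eps^{3/2}}.
\]
One call to the \emph{oracle of order} $q\in\{0,1,2\}$ returns the value and the derivatives up to order $q$ of one component $F_j$ at one point.

Gon\c{c}alves, Gon\c{c}alves and Melo \cite{GGM} proved that their multiobjective cubic regularization method (M-CRM) reaches an $\eps$-approximate Pareto critical point in $\Oh(\eps^{-3/2})$ iterations. With the best choice of parameters their bound is $\Oh(T)$, and the iterates are no worse than the initial point up to an arbitrarily small tolerance. Each iteration builds a new quadratic model of every objective.

We propose two methods that avoid most of this work. Let $\log$ denote the binary logarithm, and put
\[
N_1:=\min\{m,n\log(2m)\},\qquad N_2:=\min\{m,n\log(2mT)\}.
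\]
The coefficient of $T$ in the number of oracle calls is as follows, up to absolute constants.
\begin{center}
\begin{tabular}{lccc}
\hline
 & order 2 & order 1 & order 0\\ \hline
M-CRM \cite{GGM} & $m$ & $mn$ & $mn^2$\\
Algorithm 1 (Theorem~\ref{thm:1}) & $N_1$ & $N_1n^{1/2}$ & $N_1n^{3/2}$\\
Algorithm 2 (Theorem~\ref{thm:2}) & $N_2^{3/4}$ & $N_2+N_2^{5/6}n^{1/3}$ & $N_2n+N_2^{5/6}n^{4/3}$\\ \hline
\end{tabular}
\end{center}
In particular, our coefficients depend on $m$ only logarithmically once $m>n$. For Algorithm~1 the remaining term is of order $\eps^{-1}$, and the total is never worse than the bound of \cite{GGM}. Theorem~\ref{thm:3} shows that $\Omega(mT^{2/3})$ calls are necessary, so a term of order $m/\eps$ cannot be avoided. For Algorithm~2 the remaining term is of order $\eps^{-4/3}\log(1/\eps)$. Its coefficient is a large polynomial in $m$ and $n$, so Theorem~\ref{thm:2} is a statement about high accuracy.

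Both methods add a random constant to each objective and decrease the maximum of the shifted objectives. After this shift, only about $n$ objectives, up to a logarithm, are close to the maximum at any point of a large ball. Outdated models suffice for all the others. Algorithm~2 then reduces the local problem to a scalar finite sum whose Hessian has essentially the original Lipschitz constant, which allows acceleration and sampling.

For $m=1$, the exponent $3/2$ is attained by cubic regularization \cite{NP} and is optimal \cite{CDHS}. Reusing Hessians gives the coefficients $n^{1/2}$ and $n^{3/2}$ for orders 1 and 0 \cite{DCJ,DG}. For order 1 this was improved to $n^{1/3}$ in \cite{ABSS}, with logarithmic factors, and in \cite{CLLZ} without them; a matching lower bound is given in \cite{Wu}. For a scalar sum of $\nu$ terms, the coefficient $\nu^{3/4}$ for order 2 was obtained in \cite{STR}, up to logarithms. Applied to a fixed weighted sum, these methods do not ensure $F(x)\le F(x_0)$. In the multiobjective setting, the high-order framework of \cite{CDM}, like M-CRM, evaluates all objectives at each iteration. The incremental method of \cite{OT} uses few gradients per iteration, but it is a first-order method with an $\eps^{-2}$ bound for its own measure of criticality.

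Several of our tools have antecedents elsewhere. Exponential random shifts were used to limit near ties in graph decompositions \cite{MPX}. Working with a number of constraints governed by the dimension is the theme of Clarkson's algorithms \cite{Cl}. Sampling from a softmax inside a ball was used in \cite{CJJS} to minimize a maximum of convex functions. Further credits are given where the tools appear.

Section~\ref{sec:2} collects three auxiliary results. Section~\ref{sec:3} states and analyzes the two methods, and Section~\ref{sec:4} proves the lower bound. Section~\ref{sec:5} discusses limitations. The proof of the lemma on scalar sums is deferred to the Appendix.

\section{Preliminary material}\label{sec:2}

Norms are Euclidean or spectral, and the constants in $\Oh(\cdot)$ are absolute.

\begin{definition}
A point $x$ is \emph{$\eps$-critical} for \eqref{prob} if $\|\sum_j\lambda_j\nabla F_j(x)\|\le\eps$ for some $\lambda$ in the unit simplex of $\R^m$. It is an \emph{$\eps$-solution} if, in addition, $F(x)\le F(x_0)$.
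\end{definition}

Given an absolute constant $\eps_0$, replace $F(x)$ by $F(rx)/(Lr^3)$ with $r=\sqrt{\eps/(\eps_0L)}$. The new problem has $L=1$ and $\eps=\eps_0$, while $T$ and $\bar T$ do not change. \emph{In Sections~\ref{sec:2} and~\ref{sec:3} we assume this normalization}, so that $\Delta=\Oh(T)$ and $\bar\Delta=\Oh(\bar T)$. The second-order Taylor polynomial of $F_j$ at $x$ then has error at most $\|d\|^3/6$ at $x+d$, and its gradient has error at most $\|d\|^2/2$.

The methods use derivatives only through deterministic \emph{estimates}: vectors $\hat g_j(x)$ and symmetric matrices $\hat H_j(x)$ with
\begin{equation}\label{est}
\|\hat g_j(x)-\nabla F_j(x)\|\le1,\qquad \|\hat H_j(x)-\nabla^2F_j(x)\|\le1 .
\end{equation}
For a finite-difference step $h$, the following errors are recorded in \cite[Section 3.3]{GGM}: $\sqrt n\,h^2/6$ for the gradient from central differences, $\sqrt n\,h/2$ for the Hessian from differences of gradients, and $2nh/3$ for the Hessian from central second differences of values. Taking $h=1/n$ gives \eqref{est}. Thus a gradient estimate costs $1$, $1$, $\Oh(n)$ calls, and a Hessian estimate costs $1$, $\Oh(n)$, $\Oh(n^2)$ calls, for $q=2,1,0$ respectively. We also note that
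\begin{equation}\label{stale}
\|\nabla F_j(y)-\hat g_j(z)-\hat H_j(z)(y-z)\|\le 1+K+K^2/2\le3K^2\qquad\text{if }\|y-z\|\le K,\ K\ge1 .
\end{equation}

The first lemma computes a step from models of unequal accuracy. Objectives with poor models are allowed to increase, and in return a short step certifies criticality for the true problem. The direction used is a variant of that of Fliege and Svaiter \cite{FS}.

\begin{lemma}\label{lem:step}
Let $x\in\R^n$ and $\delta>0$. Suppose that the models $M_j(d):=\inner{g_j}{d}+\frac12\inner{H_jd}{d}$ and the numbers $b_j$ satisfy
\begin{equation}\label{model}
\|\nabla F_j(x+d)-\nabla M_j(d)\|\le b_j\qquad\text{for all }\|d\|\le\delta,\ j\in\J .
\end{equation}
Then one can compute, without oracle calls, a pair $(d,\tau)$ such that $\|d\|\le\tau\le\delta$,
\[
F_j(x+d)\le F_j(x)+(2b_j-7)\tau\qquad\text{for all }j\in\J,
\]
and $x+d$ is $8$-critical if $\tau<\delta$.
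\end{lemma}

\begin{proof}
Choose $h>0$ such that $\delta/h$ is an integer and $h\|H_j\|\le2$ for all $j$. Start with $d=0$ and $\tau=0$. While $\tau<\delta$, solve the convex problem
\[
\min_{\|v\|\le1}\max_{j}\big[\inner{\nabla M_j(d)}{v}-b_j\big]
=-\min_{\lambda}\Big[\Big\|\sum_j\lambda_j\nabla M_j(d)\Big\|+\sum_j\lambda_jb_j\Big],
\]
where $\lambda$ ranges over the simplex and the equality is the minimax theorem. If the value is at least $-8$, stop; then $x+d$ is $8$-critical by \eqref{model}. Otherwise replace $(d,\tau)$ by $(d+hv,\tau+h)$, with $v$ a minimizer. This changes $M_j(d)$ by at most $h(b_j-8)+h^2\|H_j\|/2\le h(b_j-7)$. At the end, $\|d\|\le\tau$ and
$F_j(x+d)-F_j(x)\le M_j(d)+b_j\|d\|\le(2b_j-7)\tau$.
\end{proof}

We now introduce the shifts. Let $\kappa:=\lceil\log(2m)\rceil$. A \emph{shift vector} $\xi$ has independent entries with
\[
\Pr(\xi_j=i)=2^{-i-1}/(1-2^{-\kappa}),\qquad i=0,\dots,\kappa-1 .
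\]
For $\Lambda\ge0$, define
\begin{equation}\label{shift}
\begin{gathered}
\Phi(x):=\max_j[F_j(x)-F_j(x_0)],\qquad u_j(x):=F_j(x)-F_j(x_0)+\Lambda\xi_j,\\
\Psi(x):=\max_ju_j(x),\qquad A(x):=\{j\in\J:u_j(x)>\Psi(x)-\Lambda\}.
\end{gathered}
\end{equation}
Then $-\Delta\le\Phi\le\Psi\le\Phi+\kappa\Lambda$. The iterates will depend on $\xi$, so we need a bound on $|A(x)|$ that is uniform in $x$.

\begin{lemma}\label{lem:shift}
Let $\Lambda\ge1$, and let $\mathcal B$ be a fixed ball of radius $r\ge1$. Then
\[
\E\max_{x\in\mathcal B}|A(x)|=\Oh\big(\min\{m,n\log(2mr)\}\big).
\]
\end{lemma}

\begin{proof}
Since $|A(x)|\le m$, we may assume $m>n$. Cover $\mathcal B$ by at most $(3r)^n$ unit balls. Fix one of them, and let $Q_j$ be the second-order Taylor polynomial of $F_j-F_j(x_0)$ at its center. For $(x,\gamma)\in\R^{n+1}$ put
\[
k_j(x,\gamma):=\big|\{i\in\{0,\dots,\kappa-1\}:Q_j(x)+i\Lambda\le\gamma\}\big| .
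\]
We use the following bound \cite[Theorem 6.2.1]{Mat}: if $s\ge d\ge2$, then $s$ real polynomials of degree at most $D$ in $d$ variables have at most $(50Ds/d)^d$ sign patterns. The vector $k=(k_j)$ is determined by the signs of $m\kappa$ polynomials of degree at most two in $n+1$ variables. Hence, over all the unit balls, $k$ ranges over a set $\mathcal K$ that does not depend on $\xi$ and satisfies $|\mathcal K|\le(3r)^n(50m\kappa)^{n+1}$.

Let $x$ lie in the unit ball considered, and take $\gamma=\Psi(x)+\Lambda/2$. The Taylor error is at most $1/6<\Lambda/2$. Therefore $Q_j(x)+\xi_j\Lambda\le\gamma$ for every $j$, and $Q_j(x)+(\xi_j+2)\Lambda>\gamma$ for $j\in A(x)$. Consequently, if $|A(x)|\ge a$ for some $x\in\mathcal B$, then for some $k\in\mathcal K$ the following event occurs:
\[
\mathcal E_k:\qquad \xi_j<k_j\text{ for all }j,\quad\text{and}\quad \xi_j\ge k_j-2\text{ for at least $a$ indices } j.
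\]

Fix $k$, and suppose first that the $\xi_j$ have the untruncated law $\Pr(\xi_j=i)=2^{-i-1}$, $i\ge0$. Let $Y_j$ equal $1$ if $\xi_j<k_j-2$, equal $4/3$ if $k_j-2\le\xi_j<k_j$, and equal $0$ otherwise. Since $\Pr(k_j-2\le\xi_j<k_j)\le\frac34\Pr(\xi_j\ge k_j-2)$, we have $\E Y_j\le1$. On $\mathcal E_k$ we have $\prod_jY_j\ge(4/3)^a$, so independence and Markov's inequality give $\Pr(\mathcal E_k)\le(3/4)^a$.

The actual law is obtained by conditioning on $\max_j\xi_j<\kappa$, an event of probability at least $1-m2^{-\kappa}\ge1/2$. Thus $\Pr(\max_{\mathcal B}|A|\ge a)\le2|\mathcal K|(3/4)^a$. It follows that the expectation is $\Oh(\log|\mathcal K|)=\Oh(n\log(2mr))$.
\end{proof}

The last lemma concerns scalar sums and is needed only for Algorithm~2. Define the increasing concave functions
\[
c_2(\nu):=\nu^{3/4},\qquad c_1(\nu):=\nu+\nu^{5/6}n^{1/3},\qquad c_0(\nu):=n\,c_1(\nu).
\]

\begin{lemma}\label{lem:scalar}
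Let $\varphi=\sum_{j=1}^\nu\alpha_j\varphi_j$ be a convex combination, with known weights, of functions on $\R^n$ with $1$-Lipschitz Hessians, given by an oracle of order $q$. Let $K\ge\nu n$ be an integer. There is a randomized procedure that uses $\Oh(Kc_q(\nu))$ calls in expectation and returns a point $d$ with $\|d\|\le K$ such that
\[
\varphi(d)\le\varphi(0)-2K\qquad\text{or}\qquad\|\nabla\varphi(d)\|\le500 .
\]
\end{lemma}

\section{Multiobjective Randomly Shifted Methods}\label{sec:3}

The first method works in stages. Each stage draws new shifts and is divided into epochs, and all objectives are evaluated only at the start of an epoch. We normalize so that $\eps=8$.

\medskip\noindent
\textbf{Algorithm 1.} Randomly shifted second-order method

\smallskip\noindent
\textbf{Step 0.} Choose an integer $1\le p\le n$. Set $x:=x_0$ and $K:=1$.

\noindent
\textbf{Step 1} (stage)\textbf{.} Set $\Lambda:=6(K^3-K)$ and draw a new shift vector. Execute Step~2 exactly $54\kappa K^2$ times. Then set $K:=\min\{2K,mp\}$ and repeat Step~1.

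\noindent
\textbf{Step 2} (epoch)\textbf{.} Set $z:=x$. For all $j\in\J$ compute $F_j(z)$, $\hat g_j(z)$ and $H_j:=\hat H_j(z)$. For $i=0,\dots,Kp-1$, perform the following iteration.

\noindent
\textbf{Step 2.1.} For $j\in A(z)$, set $g_j:=\hat g_j(x)$ and $b_j:=3$; if $i$ is a positive multiple of $p^2$, also reset $H_j:=\hat H_j(x)$. For $j\notin A(z)$, set $g_j:=\hat g_j(z)+H_j(x-z)$ and $b_j:=3K^2$.

\noindent
\textbf{Step 2.2.} Obtain $(d,\tau)$ from Lemma~\ref{lem:step} with $\delta=1/p$, and set $x:=x+d$. If $\tau<1/p$, return $x$.

\begin{remark}
(i) In the first stage $\Lambda=0$ and $A(z)=\emptyset$, and every objective decreases. Later stages let individual objectives increase, but only by an amount that earlier stages have gained. (ii) The parameter $p$ controls the reuse of Hessians, as in \cite{DCJ,DG}.
\end{remark}

\subsection{Evaluation-complexity for Algorithm 1}

\begin{theorem}\label{thm:1}
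Suppose that \textbf{(A1)} and \textbf{(A2)} hold, and let $R:=\min\{T,\,T^{2/3}\log^{1/3}(2m)\}$. For every outcome of the shifts, Algorithm~1 returns an $\eps$-solution within $\Oh(pT)$ iterations. Its expected number of oracle calls is
\[
\begin{array}{ll}
\Oh(N_1T+mR)&\text{for order $2$, with }p=1,\\[2pt]
\Oh(N_1n^{1/2}T+mnR)&\text{for order $1$, with }p=\lceil\sqrt n\,\rceil,\\[2pt]
\Oh(N_1n^{3/2}T+mn^2R)&\text{for order $0$, with }p=\lceil\sqrt n\,\rceil .
\end{array}
\]
\end{theorem}

\begin{proof}
We first verify \eqref{model}. Each iteration moves $x$ by at most $1/p$. For $j\notin A(z)$ we have $\|x+d-z\|\le K$, so \eqref{stale} applies. For $j\in A(z)$, the segment $[x,x+d]$ lies within distance $p$ of the point at which $H_j$ was computed, so the error is at most $1+(1+p)/p\le3$.

Call the sum of the numbers $\tau$ over a run of iterations its \emph{duration}. Let $x$ be reached after duration $t\le K$ in an epoch. Lemma~\ref{lem:step} gives $u_j(x)\le u_j(z)-t$ for $j\in A(z)$. For $j\notin A(z)$ it gives
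\[
u_j(x)\le u_j(z)+(6K^2-7)t\le\Psi(z)-\Lambda+6(K^2-1)K-t=\Psi(z)-t .
\]
Hence $\Psi(x)\le\Psi(z)-t$. If a stage starts at $\bar x$ and reaches $x$ after duration $t$, we obtain
\begin{equation}\label{stage}
\Phi(x)\le\Psi(\bar x)-t\le\Phi(\bar x)+\kappa\Lambda-t .
\end{equation}
A completed stage has duration $54\kappa K^3$, so it lowers $\Phi$ by at least $48\kappa K^3=6\kappa(2K)^3$. This is at least the value of $\kappa\Lambda$ in the next stage. By induction, $\Phi(\bar x)\le-\kappa\Lambda$ at the start of every stage, and \eqref{stage} yields $-\Delta\le\Phi(x)\le-t$. In particular $F(x)\le F(x_0)$ at every iterate, and a returned point is an $\eps$-solution.

Number the stages $s=0,1,\dots$, and put $K_s=\min\{2^s,mp\}$ and $t_s=\min\{54\kappa K_s^3,\Delta\}$. Stage $s$ has duration at most $t_s$. It can be entered only if $\sum_{s'<s}48\kappa K_{s'}^3\le\Delta$; let $s^*$ be the largest such $s$. These quantities are deterministic, and
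\[
\sum_{s\le s^*}t_s\le\tfrac98\Delta+\Delta\le3\Delta .
\]
Every iteration but the last has duration $1/p$, so there are at most $3p\Delta+1$ iterations. The number $U$ of epochs is at most $1+\sum_{s\le s^*}t_s/K_s$. Thus $U\le1+3\Delta$, and also
\[
U\le1+\frac{3\Delta}{mp}+\sum_{s\ge0}\min\{54\kappa4^s,\Delta2^{-s}\}
=1+\frac{3\Delta}{mp}+\Oh(\kappa^{1/3}\Delta^{2/3}),
\]
as one sees by splitting the sum at $8^s=\Delta/\kappa$. Hence $mU=\Oh(T/p+mR)$.

Let $a_s$ be the largest size of $A(z)$ in stage $s$, with $a_s=0$ if the stage is not entered. If $K_s=1$, then $a_s=0$. Otherwise $\Lambda\ge1$, and the stage stays in the ball of radius $54\kappa(mp)^3$ about $\bar x$, which is fixed before the shifts are drawn. Lemma~\ref{lem:shift} gives $\E a_s=\Oh(N_1)$; here we use that $N_1=m$ if $m\le n$, and that $p\le m$ if $m>n$.

Apart from the starts of epochs, stage $s$ computes at most $pt_sa_s$ gradient estimates and $t_sa_s/p$ Hessian estimates. The expected totals are therefore $\Oh(pN_1T+mR)$ gradient estimates and values, and $\Oh(N_1T/p+mR)$ Hessian estimates. Multiplying by the costs listed after \eqref{est} gives the three bounds.
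\end{proof}

\begin{remark}
Since $\log(2m)\le\log(2nT)+m/(nT)$, the first bound is also $\Oh(nT\log(2nT)+mR)$. In this form the leading term does not involve $m$.
\end{remark}

\subsection{An accelerated variant with sampled objectives}

We now normalize so that $\eps=10^4$, and fix
\[
K:=2000mn,\quad\rho:=K+\bar\Delta^{1/3},\quad\eta:=\frac1{6mK^2\rho^{1/3}},\quad
\ell:=\frac\rho\eta,\quad\mu:=\ell^2K^5,\quad\Lambda:=\mu\ln\frac1\eta .
\]
We often use that $\ell\ge6K^2\rho$ and $\rho\ge K\ge2000$. A single shift vector is drawn, and progress is measured by
\[
\Theta(x):=\mu\ln\sum_je^{u_j(x)/\mu}+\eta\sum_j[F_j(x)-F_j^*].
\]
Since $\eta m\bar\Delta\le\rho^{8/3}\le\mu$, we have
\begin{equation}\label{theta}
\Theta\ge\Phi\ \text{ everywhere},\qquad
\Theta(x)\le\Phi(x)+\kappa\Lambda+\mu(1+\ln m)\ \text{ if }\Phi(x)\le0 .
\end{equation}

The Hessian of $\Theta$ need not have a Lipschitz constant controlled by $L$, because it involves the gradients and Hessians of the $F_j$. We therefore change variables locally and use a surrogate. At a point $z$ with $\Phi(z)\le0$, define
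\begin{equation}\label{local}
\begin{gathered}
H_j:=\hat H_j(z),\qquad P_j:=H_j+4\rho I,\qquad S:=\Big(I+\ell^{-1}\sum_jP_j\Big)^{-1/2},\\
f_j(d):=F_j(z+Sd)-F_j(z),\qquad a_j:=S\hat g_j(z),\qquad \pi_j:=\frac{e^{u_j(z)/\mu}}{\sum_ie^{u_i(z)/\mu}},\\
W(d):=\frac1\mu\sum_j\pi_j\inner{a_j}{d}^2,\qquad
\phi(d):=\sum_j(\pi_j+\eta)f_j(d)+3W(d).
\end{gathered}
\end{equation}
Lemma~\ref{lem:local} below shows that $P_j\succeq0$. Hence $S$ is well defined, $\|S\|\le1$, and each $f_j$ has a $1$-Lipschitz Hessian.

Let $\tilde\phi$ be obtained from $\phi$ by replacing $f_j(d)$ with $\inner{a_j}{d}+\frac12\inner{SH_jSd}{d}$ for all $j\notin A(z)$. Put $w:=\sum_{j\in A(z)}(\pi_j+\eta)\in(0,2]$. Then $\tilde\phi/2$ is a convex combination of the functions $\frac w2f_j+Q$, $j\in A(z)$, where $Q$ is a known quadratic. So Lemma~\ref{lem:scalar} applies to it with $\nu=|A(z)|$.

\medskip\noindent
\textbf{Algorithm 2.} Accelerated randomly shifted method

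\smallskip\noindent
\textbf{Step 0.} Starting at $x_0$, take $s_0:=\lceil\kappa\Lambda+\mu(2+\ln m)\rceil$ steps of Lemma~\ref{lem:step}, each with $\delta=1$, $b_j=3$ and new estimates of all objectives. If a step has $\tau<1$, return its endpoint. Otherwise let $z$ be the final point and draw a shift vector.

\noindent
\textbf{Step 1.} Form the quantities \eqref{local}, and obtain $d$ from Lemma~\ref{lem:scalar} applied to $\tilde\phi/2$.

\noindent
\textbf{Step 2.} If $\Theta(z')\le\Theta(z)-K$ for some $z'\in\{z+Sd,\,z-Sd\}$, set $z:=z'$ and go to Step~1.

\noindent
\textbf{Step 3.} Set $y:=z+Sd$, $\theta_j:=6\inner{a_j}{d}/\mu$ and $\lambda_j:=\eta+\pi_j(1+\theta_j)$. Return $y+e$, where
\[
e:=-B^{-1}g,\qquad B:=\rho I+\sum_j\lambda_jP_j,\qquad g:=\sum_j\lambda_j\hat g_j(y).
\]

\begin{remark}
The quadratic $W$ bounds the curvature of the softmax without affecting third derivatives, and Step~3 absorbs its gradient into the multipliers. The floor $\eta$ ensures that $B$ is large in every direction that $S$ contracts. For $m=1$, a Hessian-based metric and a final Newton correction were used in \cite{ABSS} to dispense with a bound on the Hessian.
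\end{remark}

\subsection{Evaluation-complexity for Algorithm 2}

We first show that \textbf{(A2)} bounds the derivatives in the new variables, and that $\phi$ controls $\Theta$.

\begin{lemma}\label{lem:local}
Let $\Phi(z)\le0$. Then $P_j\succeq0$ for all $j$, and
\begin{equation}\label{bounds}
\|a_j\|\le\rho\ell,\qquad\|\nabla f_j(d)-a_j\|\le3\ell K,\qquad|f_j(d)|\le\mu\qquad\text{for }\|d\|\le2K .
\end{equation}
Moreover, for $\|d\|\le K$,
\begin{equation}\label{sur}
\Theta(z+Sd)-\Theta(z)\le\phi(d)-W(d)+1,\qquad\|\nabla\phi(d)-\nabla\tilde\phi(d)\|\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $\|v\|\le1$ we have $F_j(z\pm\rho v)\ge F_j^*\ge F_j(z)-\rho^3$. Taylor's formula gives
\begin{equation}\label{weak}
|\inner{\nabla F_j(z)}{v}|\le\tfrac76\rho^2+\tfrac12\rho\inner{\nabla^2F_j(z)v}{v}.
\end{equation}
Hence $\nabla^2F_j(z)\succeq-\frac73\rho I$ and $P_j\succeq0$. The definition of $S$ now gives $0\preceq SP_jS\preceq\ell I$. It follows that $\|SH_jS\|\le\max\{\ell,4\rho\}=\ell$ and $\|\nabla^2f_j(0)\|\le\ell+1$. Using \eqref{weak} with $Sv$ in place of $v$, we get
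$\|a_j\|\le1+\frac76\rho^2+\frac12\rho(\ell+1)\le\rho\ell$.
For $\|d\|\le2K$,
\[
\|\nabla f_j(d)-a_j\|\le1+2K(\ell+1)+2K^2\le3\ell K,\qquad|f_j(d)|\le2K(\rho\ell+3\ell K)\le\mu .
\]
This proves \eqref{bounds}.

Let $\|d\|\le K$. The inequalities $e^t\le1+t+t^2$ for $|t|\le1$ and $\ln(1+t)\le t$ give
\[
\Theta(z+Sd)-\Theta(z)=\mu\ln\sum_j\pi_je^{f_j(d)/\mu}+\eta\sum_jf_j(d)
\le\sum_j(\pi_j+\eta)f_j(d)+\frac1\mu\sum_j\pi_jf_j(d)^2 .
\]
By \eqref{bounds}, $|f_j(d)-\inner{a_j}{d}|\le3\ell K^2$. So the last term is at most $2W(d)+18\ell^2K^4/\mu\le2W(d)+1$, which proves the first part of \eqref{sur}. For $j\notin A(z)$ we have $\pi_j\le e^{-\Lambda/\mu}=\eta$. Hence \eqref{stale} gives $\|\nabla\phi(d)-\nabla\tilde\phi(d)\|\le2m\eta\cdot3K^2\le1$.
\end{proof}

The next lemma justifies the stopping rule.

\begin{lemma}\label{lem:stop}
If Step~3 is reached from a point $z$ with $\Phi(z)\le-\mu$, then $y+e$ is an $\eps$-solution.
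\end{lemma}

\begin{proof}
Note that $\phi(0)=\tilde\phi(0)=0$. If $\tilde\phi(d)\le-4K$, then \eqref{sur} gives $\phi(d)\le-3K$, and the test in Step~2 succeeds. So the second alternative of Lemma~\ref{lem:scalar} holds, and $\|\nabla\phi(d)\|\le1001$.

The Hessian of $\phi$ is $2$-Lipschitz. Expand $\phi(-d)$ and $\phi(0)$ about $d$. The quadratic terms cancel in $\phi(-d)-4\phi(0)$, and we obtain
\[
\phi(-d)+3\phi(d)\le2\inner{\nabla\phi(d)}{d}+\tfrac83K^3+\tfrac43K^3\le2002K+4K^3 .
\]
Both tests in Step~2 failed and $W$ is even, so \eqref{sur} yields
\[
W(d)\le\min\{\phi(d),\phi(-d)\}+K+1\le4K^3 .
\]
By the Cauchy--Schwarz inequality, $\sum_j\pi_j|\theta_j|\le6\sqrt{W(d)/\mu}\le12/(\ell K)$. Also $|\theta_j|\le6\rho\ell K/\mu\le1/2$. Hence $\lambda_j\ge\eta$ and $\sigma:=\sum_j\lambda_j\in[1/2,2]$. Since $3\nabla W(d)=\sum_j\pi_j\theta_ja_j$, we have
\[
S\sum_j\lambda_j\nabla F_j(y)=\sum_j\lambda_j\nabla f_j(d)=\nabla\phi(d)+\sum_j\pi_j\theta_j\big(\nabla f_j(d)-a_j\big).
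\]
Together with \eqref{bounds} and \eqref{est}, this gives $\|Sg\|\le1001+36+2\le1100$.

Next, $B\succeq\rho I+\eta\sum_jP_j=\rho S^{-2}$. Therefore
$\rho\|S^{-1}e\|^2\le\inner{Be}{e}\le\|Sg\|\,\|S^{-1}e\|$, and
\[
\|e\|\le\|S^{-1}e\|\le1100/\rho\le1 .
\]
The definition of $e$ gives $g+\sum_j\lambda_jH_je=-(1+4\sigma)\rho e$. The segment $[y,y+e]$ lies within distance $K+1$ of $z$, so
$\|\nabla F_j(y+e)-\hat g_j(y)-H_je\|\le1+(K+2)\|e\|\le2201$. We conclude that
\[
\Big\|\sum_j\frac{\lambda_j}{\sigma}\nabla F_j(y+e)\Big\|\le1100\Big(4+\frac1\sigma\Big)+2201\le10^4 .
\]
Finally, $y+e=z+S(d+S^{-1}e)$ with $\|d+S^{-1}e\|\le2K$. So \eqref{bounds} gives $\Phi(y+e)\le\Phi(z)+\mu\le0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:2}
Suppose that \textbf{(A1)} and \textbf{(A2)} hold. Algorithm~2 terminates with probability one and returns an $\eps$-solution. With the oracle of order $q$, its expected number of calls is
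\[
\Oh\Big(c_q(N_2)\,T+(mn)^{15}\,\bar T^{8/9}\log(2\bar T)\Big),
\]
where $c_2(N_2)=N_2^{3/4}$, $c_1(N_2)=N_2+N_2^{5/6}n^{1/3}$ and $c_0(N_2)=N_2n+N_2^{5/6}n^{4/3}$.
\end{theorem}

\begin{proof}
In Step~0, condition \eqref{model} holds by \eqref{stale} with radius one. Each step lowers every objective by at least $\tau$, so a point returned there is an $\eps$-solution. Otherwise Step~0 ends at a point $z_0$ with $\Phi(z_0)\le-s_0$, and \eqref{theta} gives $\Theta(z_0)\le-\mu$.

Each move in Step~2 lowers $\Theta$ by at least $K$. Hence all centers $z$ satisfy $-\Delta\le\Phi(z)\le\Theta(z)\le-\mu$, and there are at most $\Delta/K$ moves. Lemma~\ref{lem:stop} shows that the output is correct.

Each move has length at most $K$, so all centers lie in the ball of radius $1+\Delta$ about $z_0$. This ball does not depend on the shifts. If $N^*$ is the maximum of $|A(x)|$ over it, Lemma~\ref{lem:shift} gives $\E N^*=\Oh(N_2)$.

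One pass through Steps 1--3 uses $\Oh(m)$ values and estimates, and one run of Lemma~\ref{lem:scalar}. Since $K\ge mn$ and $N^*\ge1$, its expected cost, given the shifts and the past, is $\Oh(Kc_q(N^*))$. There are at most $1+\Delta/K$ passes. By Jensen's inequality, their total expected cost is $\Oh((\Delta+K)c_q(N_2))$.

Step~0 costs $\Oh(mn^2s_0)$ calls. Here $\mu=36m^2K^9\rho^{8/3}=\Oh(m^2(mn)^{35/3}\bar T^{8/9})$ and $s_0=\Oh(\mu\log^2(2mn)\log(2\bar T))$. So this cost is covered by the second term of the stated bound, as is $Kc_q(N_2)$.
\end{proof}

\section{A lower bound}\label{sec:4}

We return to general $L$ and $\eps$, and show that a term proportional to $mT^{2/3}$ is unavoidable. The points with $F(x)\le F(x_0)$ will lie in a hidden tube. As in the convex lower bound of \cite{CJJS}, each piece of the hidden structure is held by a randomly chosen objective.

\begin{theorem}\label{thm:3}
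There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\eps>0$ be such that $T\ge C$, and let $n\ge4+\log(mT)$. Suppose that a randomized algorithm makes at most $k$ calls to the oracle of order $2$, and returns an $\eps$-solution with probability at least $1/2$ for every $F$ satisfying \textbf{(A1)} and \textbf{(A2)} with $\bar\Delta=\Delta$. Then $k\ge c\,mT^{2/3}$.
\end{theorem}

\begin{proof}
\emph{Construction.} Fix a smooth nondecreasing function $\beta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For an integer $P\ge1$, put
\[
b(t):=\beta(2|t|-1),\qquad\chi(t):=\beta(2-|t|),\qquad\psi(t):=-\int_0^{t/P}\beta(2-s)\,ds .
\]
These functions are smooth, $\psi\ge-2$, and $\psi'=-1/P$ on $(-\infty,P]$.

Let $w_i=0$ for $i\le0$. Let $w_1,w_2,\dots$ be uniform in the ball of radius $8$ about the origin of $\R^{n-1}$, and let $J_i$, $i\in\mathbb Z$, be uniform in $\J$, all independent. Define the smooth curve $\gamma(t):=w_i+\beta(t-i)(w_{i+1}-w_i)$ for $t\in[i,i+1]$. For $x=(t,y)\in\R\times\R^{n-1}$, set
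\begin{equation}\label{hard}
F_j(t,y):=\psi(t)+3\sum_{i:\,J_i=j}\chi(t-i)\,\beta\big(\|y-\gamma(t)\|^2-b(t-i)-1\big).
\end{equation}
With $x_0=0$ we have $F_j(x_0)=0$ and $F_j\ge-2$. At any point, only the at most four indices with $|t-i|<2$ contribute. The factor $\beta(\cdots)$ is constant where $\|y-\gamma(t)\|^2>3$. Elsewhere, the first three derivatives of its argument are bounded by absolute constants. So \textbf{(A1)} holds with an absolute constant $L_0$.

\emph{Location of solutions.} Suppose $F(t,y)\le0$, and put $e:=y-\gamma(t)$. For an integer $i$ nearest to $t$, the objective $F_{J_i}$ gives $3\beta(\|e\|^2-1)\le2$. Hence $\|e\|^2<2$.

Suppose also that $t\le P$, and consider the direction $v:=(1,\gamma'(t)-\|b'\|_\infty e)$. Its norm is at most an absolute constant $C_0$. The terms of \eqref{hard} with $|t-i|\ge1$ vanish near $(t,y)$, because $b(t-i)=1$. For $|t-i|<1$, the factor $\chi$ is locally equal to one, and the derivative of the term along $v$ is
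\[
3\beta'(\cdots)\big(-2\|b'\|_\infty\|e\|^2-b'(t-i)\big).
\]
This is nonpositive, since $\beta'(\cdots)\ne0$ forces $\|e\|^2>1$. Thus $\inner{\nabla F_j}{v}\le-1/P$ for all $j$, and every convex combination of the gradients has norm at least $1/(C_0P)$.

Replace $F(x)$ by $\frac\Delta2F(x/r)$ with $r=(L_0\Delta/(2L))^{1/3}$. The result belongs to the required class, and the last bound becomes an absolute constant times $\eps(T-1)^{2/3}/P$. This exceeds $\eps$ for $P=\lfloor c'T^{2/3}\rfloor$, where $c'\le1$ is small, and $P\ge1$ if $C$ is large. Hence, in the unscaled coordinates, every $\eps$-solution satisfies
\begin{equation}\label{goal}
t>P\qquad\text{and}\qquad\|y-\gamma(t)\|<2 .
\end{equation}

\emph{Counting calls.} Let $k\le mP/256$. It suffices to show that a deterministic algorithm making $k$ calls satisfies \eqref{goal} with probability less than $1/2$. Say that a call $(j,t,y)$ \emph{tests} each index $i$ with $|t-i|<2$, and that the test is positive if $J_i=j$. We run the algorithm against a modified oracle that has a counter $a$, initially $0$.
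\begin{itemize}
\item If $\lfloor t\rfloor>a$, it answers as though all factors $\beta(\cdots)$ in \eqref{hard} were identically one.
\item If $\lfloor t\rfloor\le a$, it answers correctly. If, in addition, $\lfloor t\rfloor=a$ and some test is positive, it increases $a$ by one.
\end{itemize}
At any time, the modified run is determined by the test outcomes and by $w_1,\dots,w_a$. Conditionally on it, the points $w_i$ with $i>a$ remain independent and uniform.

If a call or the output has $\lfloor t\rfloor>a$, then $\gamma(t)$ is a convex combination of two such points, one of which has weight at least $1/2$. Comparing volumes, $\|y-\gamma(t)\|\le2$ has conditional probability at most $(4/8)^{n-1}$. The probability that this ever happens is at most $(k+1)2^{1-n}\le mT2^{1-n}\le1/8$. Outside this event, the modified and true runs coincide, and \eqref{goal} requires $a\ge P$ at the end.

Let $Z$ be the number of indices that receive a positive test in the modified run. Each index accounts for at most four increases of the counter, so $a\le4Z$. There are at most $4k$ tests. If an index has had fewer than $m/2$ tests, all negative, its next test is positive with conditional probability at most $2/m$. At most $8k/m$ indices receive $m/2$ or more tests. Therefore $\E Z\le16k/m$, and $\Pr(a\ge P)\le64k/(mP)\le1/4$. The success probability is thus at most $3/8$.
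\end{proof}

\begin{remark}
By Markov's inequality, the same bound holds, up to a factor two, for the expected cost of a method that is always correct. In the range of Theorem~\ref{thm:3}, Algorithm~1 with the oracle of order 2 is therefore optimal up to a factor $\Oh(\log^{1/3}(2m))$ whenever $m\ge N_1T^{1/3}$.
\end{remark}

\section{Conclusion}\label{sec:5}

Under the hypotheses of \cite{GGM}, the factor $m$ in the leading term of the evaluation complexity can be replaced, up to logarithms, by a sublinear power of $\min\{m,n\}$. The finite-difference versions save a further factor $n^{2/3}$. A polynomial dependence on $m$ remains only in terms of lower order in $1/\eps$, where it is necessary.

Unlike M-CRM, our methods take $L$ and $\eps$ as inputs, and Algorithm~2 also uses the lower bounds $F_j^*$. We have counted oracle calls in exact arithmetic, and we make no claim about local convergence rates or practical performance. The remainder in Theorem~\ref{thm:2} has not been optimized, and we have not proved that the exponents $3/4$ and $5/6$ are best possible.

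\appendix
\section{Proof of Lemma~\ref{lem:scalar}}

The procedure follows the online-to-nonconvex conversion of \cite{CMO}, with implicit Hessian-based predictions as in \cite{JMP,CLLZ}. To this we add sampling relative to a predicted line, and a pull towards that line which resembles the negative momentum of \cite{AZ}. In this appendix $\hat g_j$ and $\hat H_j$ denote estimates for $\varphi_j$, we write $\hat g:=\sum_j\alpha_j\hat g_j$, and $\Pi$ is the projection onto the unit ball.

\emph{Parameters.} For $q=2$, take $h=1$ and $k=\lceil\nu^{1/4}\rceil$. For $q\le1$, take $h=\lceil n^{1/3}\nu^{-1/6}\rceil$ and $k=\lceil\nu^{1/2}\rceil$. Put $r=kh^2$, $s=40k^2$ and $M=hs$.

\emph{The procedure.} Starting at the origin, we take steps
\[
x_{t+1}=x_t+v_t/M,\qquad y_t:=x_t+v_t/(2M),\qquad\|v_t\|\le1 .
\]
A \emph{segment} consists of $s$ steps and a \emph{block} of $h$ segments. We run $K$ blocks, so all points stay in the ball of radius $K$. At the start, and after every $r$ blocks, we \emph{refresh} $H_j:=\hat H_j(x_t)$ for all $j$ and set $H:=\sum_j\alpha_jH_j$.

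For a segment starting at step $t_0$, let $\tilde v$ be the mean of the $v_t$ over the previous segment, with $\tilde v=0$ initially. The \emph{anchors} of the segment are $a=x_{t_0}$ and $a'=a+\tilde v/h$. Put
\[
\theta_t:=(t-t_0+\tfrac12)/s,\qquad z_t:=(1-\theta_t)a+\theta_ta' .
\]
The points $a,a',y_t,z_t$ lie in the ball of radius $r$ about the last refresh point. On that ball, $\|\nabla^2\varphi_j-H_j\|\le r+1\le2r$.

At the start of a segment we compute a vector $G$ at each of its two anchors. For $q\le1$ we take $G=\hat g$. For $q=2$ we take $G=\hat g$ at a refresh point, and otherwise use a recursive estimator as in \cite{SPIDER,STR}. If $b$ is the current anchor and $b^-$ the preceding one, then $G(b)$ equals $G(b^-)+H(b-b^-)$ plus the mean of $r^3$ independent samples of
\[
\hat g_j(b)-\hat g_j(b^-)-H_j(b-b^-),\qquad j\sim\alpha .
\]
Since $\|b-b^-\|\le2$, each sample has norm at most $2+4r\le6r$. Between refreshes, the errors $G-\hat g$ form a martingale with at most $2r$ increments. Hence $\E\|G(b)-\hat g(b)\|^2\le2r\cdot36r^2/r^3=72$. Let $\delta$ be the largest anchor error in a block. A block has two anchors when $q=2$, so $\E\delta\le12$ in all cases.

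At step $t$, define
\begin{align*}
p_t&:=(1-\theta_t)G(a)+\theta_tG(a')+H(y_t-z_t),\\
g_t&:=p_t+\hat g_j(y_t)-(1-\theta_t)\hat g_j(a)-\theta_t\hat g_j(a')-H_j(y_t-z_t),
\end{align*}
where $j\sim\alpha$ is drawn after $v_t$ has been chosen. With $\omega_0=0$, the directions are given by
\begin{equation}\label{update}
v_t=\Pi\Big(\omega_t-\frac{p_t+h(v_t-\tilde v)}{M}\Big),\qquad
\omega_{t+1}=\Pi\Big(\omega_t-\frac{g_t+h(v_t-\tilde v)}{M}\Big).
\end{equation}
The vector $p_t$ is affine in $v_t$ with a symmetric matrix. So the first equation is the first-order optimality condition for minimizing a known quadratic over the unit ball, and any minimizer solves it.

\emph{One block.} In what follows, sums are over the $M$ steps of one block. Linear interpolation of $\nabla\varphi_j$ between $a$ and $a'$ has error at most $1/8$. Hence, for every value of the sampled index,
\[
\|g_t-p_t\|\le\sigma_t:=3+2r\|y_t-z_t\| .
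\]
Put $V:=M^{-2}\sum_t\sigma_t^2$ and $D:=s^{-1}\sum_t\|v_t-\tilde v\|^2$. We have
\[
M(y_t-z_t)=\sum_{i=t_0}^{t-1}(v_i-\tilde v)+\tfrac12(v_t-\tilde v).
\]
Thus $\|y_t-z_t\|\le2/h$, and the Cauchy--Schwarz inequality gives $\sum_t\|y_t-z_t\|^2\le sD/h^2$. Consequently,
\begin{equation}\label{VD}
\frac{2\sigma_t}{M}\le\frac{6+8kh}{40k^2h}\le1,\qquad
V\le\frac{18}{M}+\frac{8r^2}{h^4s}D=\frac{18}{M}+\frac D5 .
\end{equation}

Suppose $v=\Pi(\omega-p)$, $\omega^+=\Pi(\omega-g)$ and $\|u\|\le1$. The projection inequalities give $\inner{g}{\omega^+-u}\le\inner{\omega-\omega^+}{\omega^+-u}$ and $\inner{p}{v-\omega^+}\le\inner{\omega-v}{v-\omega^+}$. Adding them and applying Young's inequality to $\inner{g-p}{v-\omega^+}$, we get
\[
2\inner{g}{v-u}\le\|\omega-u\|^2-\|\omega^+-u\|^2+\|g-p\|^2 .
\]
Applying this to \eqref{update} and summing yields
\[
\frac1M\sum_t\inner{g_t}{v_t-u}+\frac1s\sum_t\inner{v_t-\tilde v}{v_t-u}\le2+\frac V2 .
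\]
Now $2\inner{v_t-\tilde v}{v_t-u}=\|v_t-\tilde v\|^2+\|v_t-u\|^2-\|\tilde v-u\|^2$. By convexity, the mean of $\|v_t-u\|^2$ over a segment is at least the value of $\|\tilde v-u\|^2$ for the next segment. Telescoping shows that the second term on the left is at least $D/2-2$. Hence
\begin{equation}\label{regret}
\frac1M\sum_t\inner{g_t}{v_t-u}\le4+\frac V2-\frac D2\qquad\text{for all }\|u\|\le1 .
\end{equation}

Let $\E_t$ denote expectation over the index drawn at step $t$. Then $\|\E_tg_t-\nabla\varphi(y_t)\|\le1+\delta$. Put
\[
\zeta_t:=(g_t-\E_tg_t)/M,\qquad X:=\sum_t\zeta_t,\qquad X':=\sum_t\inner{\zeta_t}{v_t}.
\]
By \eqref{VD}, $\|\zeta_t\|\le1$. Also $\E_t\|\zeta_t\|^2\le\sigma_t^2/M^2$, and $\sigma_t$ is known before the draw.

We argue as in \cite{Pin}. The Hessian of $\cosh\|x\|$ has norm $\cosh\|x\|$, and $\cosh(c+\tau)\le e^\tau\cosh c$ for $\tau\ge0$. Since $\int_0^1(1-\tau)e^\tau d\tau<1$, Taylor's formula gives
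$\E_t\cosh\|x+\zeta_t\|\le e^{\sigma_t^2/M^2}\cosh\|x\|$.
Therefore $\E[e^{-V}\cosh\|X\|]\le1$. As $\tau_+:=\max\{\tau,0\}\le e^\tau/2$, we obtain $\E(\|X\|-V)_+\le1$. In the same way, $\E(|X'|-V)_+\le1$.

Let $x^-$ and $x^+$ be the endpoints of the block. Let $\bar y$ be the mean of the $y_t$, and $\bar g$ the mean of the $\nabla\varphi(y_t)$. Taylor's formula gives
\[
\varphi(x_{t+1})-\varphi(x_t)\le\frac{\inner{\nabla\varphi(y_t)}{v_t}}{M}+\frac1{24M^3},\qquad
\|\nabla\varphi(\bar y)-\bar g\|\le\frac12 .
\]
Choose a unit vector $u$ with $\inner{\bar g}{u}=-\|\bar g\|$. By \eqref{regret} and \eqref{VD},
\begin{align*}
\varphi(x^+)-\varphi(x^-)+\|\nabla\varphi(\bar y)\|
&\le1+\frac1M\sum_t\inner{\nabla\varphi(y_t)}{v_t-u}\\
&\le7+2\delta+\|X\|+|X'|+\frac V2-\frac D2\\
&\le9+2\delta+(\|X\|-V)_++(|X'|-V)_+=:Z .
\end{align*}
The last step uses $\frac52V-\frac12D\le45/M\le2$. The variable $Z$ is nonnegative, and $\E Z\le35$.

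\emph{Output.} With probability at least $3/4$, the variables $Z$ of the $K$ blocks sum to at most $140K$. In that case, either the last point $d$ satisfies $\varphi(d)\le\varphi(0)-2K$, or the mean of $\|\nabla\varphi(\bar y)\|$ over the blocks is at most $142$. In the second case, a uniformly chosen block has $\|\nabla\varphi(\bar y)\|\le426$ with probability at least $2/3$.

We return the last point if it has the required decrease. Otherwise we return the point $\bar y$ of a random block if $\|\hat g(\bar y)\|\le427$. If both tests fail, we start again. The output is always correct, and each attempt succeeds with probability at least $1/2$.

\emph{Cost.} An attempt uses $\nu\lceil K/r\rceil$ Hessian estimates, and the tests use $\Oh(\nu)$ values and gradient estimates. For $q=2$, an attempt makes $\Oh(K(M+r^3)+\nu\lceil K/r\rceil)=\Oh(K\nu^{3/4})$ calls, because $K\ge\nu$. For $q=1$, it makes $\Oh(K(M+\nu h)+\nu n\lceil K/r\rceil)$ calls. This is $\Oh(Kc_1(\nu))$, because
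\[
M=\Oh(\nu h),\qquad\nu h\le c_1(\nu),\qquad\nu n/r\le\nu^{5/6}n^{1/3},\qquad\nu n\le K .
\]
For $q=0$, the cost of each estimate is multiplied by $\Oh(n)$. \qed

\end{document}
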